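\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{cond}[assum]{Condition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hL}{\widehat{\mathcal{L}}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\hU}{\widehat{\mathbf{U}}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}

\title{An elementary proof of the convergence rate\\ of conditional copula trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence rate of the tree-based conditional copula estimator of Bonacina, Lopez and Thomas. On each leaf, the terms of the log-likelihood are replaced one at a time by linear functions of the parameter. It then remains to complete a square and compute a variance. The proof uses no entropy bound, no chaining and no preliminary consistency result. For a tree with $K$ leaves and margins estimated at rate $\varepsilon_n$, it gives the rate $\sqrt{K/n}+\varepsilon_n$, without the factor $\sqrt{\log K}$ of the original bound. The oracle property of the pruned tree follows from the same inequalities. Some conditions used in the original proofs are missing from the original statements. We make them explicit and show by examples that the statements cannot do without them.
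\end{abstract}

\section{Introduction}

By the theorem of \citet{sklar}, the law of a random vector given covariates splits into its conditional margins and a conditional copula. In a parametric copula family, the standard estimator maximizes a likelihood computed from estimated margins \citep{genest,tsukahara}. Covariates have been brought into this scheme through local likelihood \citep{abegaz} and through single-index models \citep{fermanian}. \citet{BLT}, hereafter BLT, use the regression trees of \citet{breiman} and fit one copula parameter per leaf. Their main result (Theorem~2) bounds the stochastic $L^1$ error of a tree with $K$ leaves by $O_P(\sqrt{K\log K/n}+\varepsilon_n)$. Their Theorem~3 carries this rate over to the pruned tree. All our references to BLT are to the arXiv version.

The proof in BLT computes bracketing numbers for the $K$-leaf model, and applies an entropy maximal inequality to the log-likelihood and again to the score. It then obtains consistency from an argmax theorem and concludes by expanding the score. For a fixed tree with known margins, one could also apply to each leaf the textbook theorem on Lipschitz M-estimators \citep[Corollary~5.53]{vdv}. That theorem rests on consistency, peeling and the same maximal inequality, which is proved by chaining. Recent finite-sample bounds for nonconvex criteria also use chaining and peeling \citep{zekhnini}.

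We show that none of these steps is needed. Half of the curvature of the expected log-likelihood is subtracted from its random fluctuation before the supremum is taken. A two-line inequality reduces this supremum to that of a concave quadratic function. The resulting moment bounds are added over the leaves by the Cauchy--Schwarz inequality. No result on empirical processes is quoted.

Both devices come from learning theory. Keeping a negative quadratic term inside the supremum through symmetrization and contraction is done by \citet{lecue}, and such terms define the offset complexities of \citet{liang}; see also \citet{kanade}. The term-by-term replacement is the proof of the contraction principle \citep{ledoux} given by \citet{meir} and extended to vector parameters by \citet{maurer}. In our setting, drawing one coordinate at random takes the place of the Khintchine inequality in Maurer's argument. The estimated margins are handled by the same mean value argument as in BLT. What this paper adds is the combination of these ideas into a complete proof for copula trees, the sharper rate, and the examples.

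Section~\ref{sec:model} recalls the estimator and Section~\ref{sec:results} states the assumptions and the results. Section~\ref{sec:examples} contains the examples. The proofs are in the Appendix, where Sections~\ref{sec:prelim} and~\ref{sec:proofmain} make up the whole proof of the main theorem.

\section{Conditional copulas on a regression tree}
\label{sec:model}

\subsection{Model and notation}

Let $(\mathbf{Y}_i,\bX_i)_{1\le i\le n}$ be independent copies of $(\mathbf{Y},\bX)\in\mathbb{R}^k\times\mathcal{X}$, with continuous conditional margins $F^{(j)}(\cdot|\bx)$. The coordinates $U^{(j)}=F^{(j)}(Y^{(j)}|\bX)$ of the vector $\bU$ are uniform on $(0,1)$. Given $\bX=\bx$, this vector has density $c_{\theta^0(\bx)}$, where $(c_\theta)_{\theta\in\Theta}$ is a family of copula densities and $\Theta\subset\mathbb{R}^m$ is compact. The $\bU_i$ are not observed and are estimated by pseudo-observations $\hU_i\in(0,1)^k$. We write $|\cdot|$ for the $\ell^1$ norm of $\mathbb{R}^m$, $D$ for the diameter of $\Theta$ in this norm, and $q(t)=t(1-t)$.

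For a set $A\subset\mathcal{X}$ with $p_A=\mathbb{P}(\bX\in A)>0$, put
\[
\cL_A(\theta)=\E\left[\log c_\theta(\bU)\one_{\bX\in A}\right],\qquad
\hL_A(\theta)=\frac1n\sum_{i=1}^n\log c_\theta(\hU_i)\one_{\bX_i\in A}.
\]
Let $\theta^0_A$ be the maximizer of $\cL_A$, assumed unique, and let $\widehat\theta_A$ be any measurable maximizer of $\hL_A$.

A tree $\T$ is identified with the partition of $\mathcal{X}$ into its $K=\dim\T$ leaves. As in the proofs of BLT, trees are not random, but they may depend on $n$. The functions $\theta^0(\cdot|\T)$ and $\widehat\theta(\cdot|\T)$ equal $\theta^0_A$ and $\widehat\theta_A$ on the leaf $A$. Their distance in $L^1(\mathbb{P}_{\bX})$ is
\[
\|\widehat\theta(\cdot|\T)-\theta^0(\cdot|\T)\|_1=\sum_{A\in\T}p_A|\widehat\theta_A-\theta^0_A|.
\]

\subsection{The pruned estimator}

For a function $\vartheta:\mathcal{X}\to\Theta$, let
\[
\cL(\vartheta)=\E\left[\log c_{\vartheta(\bX)}(\bU)\right],\qquad
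\hL(\vartheta)=\frac1n\sum_{i=1}^n\log c_{\vartheta(\bX_i)}(\hU_i).
\]
Given a binary tree $\T_{\max}$ with $K_{\max}$ leaves and a penalty $\lambda=\lambda_n>0$, pruning selects a subtree $\widehat\T$ of $\T_{\max}$ that maximizes $\hL(\widehat\theta(\cdot|\T))-\lambda\dim\T$. The pruned estimator is $\bar\theta=\widehat\theta(\cdot|\widehat\T)$.

\section{Convergence results}
\label{sec:results}

\subsection{Conditions and assumptions}
\label{sec:assum}

The assumption on the margins is that of BLT.

\begin{assum}\label{a:pseudo}
For some $0<\alpha<1/2$ and some sequence $\varepsilon_n\to0$,
\[
\Lambda_n:=\max_{i,j}\left(\frac{U_i^{(j)}}{\widehat U_i^{(j)}}+\frac{1-U_i^{(j)}}{1-\widehat U_i^{(j)}}\right)=O_P(1),\qquad
\Gamma_n:=\max_{i,j}\frac{|\widehat U_i^{(j)}-U_i^{(j)}|}{q(U_i^{(j)})^{\alpha}}=O_P(\varepsilon_n).
\]
\end{assum}

The copula family must be regular in $\theta$ and must not vary too fast near the boundary of the cube.

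\begin{cond}\label{c:boundary}
A class $\mathcal{F}$ of functions on $(0,1)^k$ satisfies this condition if
\[
|\partial_j\varphi(\bu)|\le C_0\,q(u^{(j)})^{-\beta_2}\sum_{l=1}^k q(u^{(l)})^{-\beta_3}
\qquad\text{for all }\varphi\in\mathcal{F},\ j\le k,\ \bu\in(0,1)^k,
\]
for some constants $C_0$, $0\le\beta_2\le1$ and $0\le\beta_3<1/2$ such that
\begin{equation}\label{eq:exponents}
\beta_2+\beta_3<1+\alpha.
\end{equation}
\end{cond}

\begin{assum}\label{a:family}
There is a function $B$ with $\E[B(\bU)^2]<\infty$ such that
\[
|\log c_\theta(\bu)-\log c_{\theta'}(\bu)|\le B(\bu)|\theta-\theta'|\qquad\text{for all }\theta,\theta'\in\Theta,\ \bu\in(0,1)^k.
\]
The map $\theta\mapsto\log c_\theta(\bu)$ is differentiable. Condition~\ref{c:boundary} holds for the class $\mathcal{F}_1=\{\log c_\theta:\theta\in\Theta\}$ and for the class $\mathcal{F}_2$ of the components of $\nabla_\theta\log c_\theta$, $\theta\in\Theta$.
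\end{assum}

Apart from \eqref{eq:exponents}, this is a part of Assumptions~4 and~5 of BLT (a negative $\beta_3$ can be replaced by $0$). We do not need their envelope bounds or their Lipschitz condition on the score. Inequality \eqref{eq:exponents} is not among their stated hypotheses, but they use a stronger one. Indeed, the proof of their Lemma~5 requires $q(U^{(j)})^{-2[\beta_2-\min(\alpha,\beta_3)]}$ to be integrable. This means $\beta_2<1/2+\min(\alpha,\beta_3)$, which implies \eqref{eq:exponents}.

The last assumption says that the maximum of $\cL_A$ is nondegenerate.

\begin{assum}\label{a:curv}
There are constants $a>0$ and $0<r\le1$ such that, for every $n$, every leaf $A$ and every $\theta\in\Theta$,
\begin{equation}\label{eq:curv}
\cL_A(\theta^0_A)-\cL_A(\theta)\ge a\,p_A|\theta-\theta^0_A|^2,
\end{equation}
and the segment $[\theta^0_A,\theta]$ lies in $\Theta$ whenever $|\theta-\theta^0_A|\le r$.
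\end{assum}

The requirement on segments is automatic if $\Theta$ is convex. BLT express nondegeneracy by the invertibility of the Hessian at $\theta^0_A$. They treat this point as interior to $\Theta$, since they set the score to zero there. For a given tree, their hypothesis implies ours.

\begin{proposition}\label{p:hessian}
Let $\T$ be a fixed tree. Suppose that, for each leaf $A$, the point $\theta^0_A$ is interior to $\Theta$ and $\cL_A$ has an invertible Hessian at $\theta^0_A$. Then Assumption~\ref{a:family} implies Assumption~\ref{a:curv}.
\end{proposition}

When the tree varies with $n$, the argmax theorem and the Taylor expansion in BLT (Sections~6.2 and~6.3) are used with constants that do not depend on the leaf or on $n$. Assumption~\ref{a:curv} records this uniformity. For instance, let $\Theta$ contain the ball of radius $r$ around each $\theta_A^0$. Suppose that $\cL_A/p_A$ has Hessian at most $-a_0I$ on this ball, and stays at least $a_0$ below its maximum outside it. Then \eqref{eq:curv} holds with $a=a_0/\max(2m,D^2)$.

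Section~\ref{sec:examples} shows that the rate stated in BLT is false if either \eqref{eq:exponents} or the uniformity of $a$ is dropped.

\subsection{Rate of convergence for a single tree}

The main result puts no restriction on the number of leaves or on their probabilities.

\begin{theorem}\label{t:main}
Under Assumptions~\ref{a:pseudo}, \ref{a:family} and~\ref{a:curv},
\[
\|\widehat\theta(\cdot|\T)-\theta^0(\cdot|\T)\|_1=O_P\left(\sqrt{\frac Kn}+\varepsilon_n\right).
\]
\end{theorem}

In particular, the bound $O_P(\sqrt{K\log K/n}+\varepsilon_n)$ of BLT holds for $K\ge2$. (For $K=1$, their logarithm has to be read as a positive constant.) Remark~\ref{r:general} in the Appendix gives the rate that the same proof yields without \eqref{eq:exponents} and without uniform constants.

\subsection{Oracle rate after pruning}
\label{sec:oracle}

Among the functions that are constant on the leaves of $\T_{\max}$, the unique maximizer of $\cL$ is $\theta^\star=\theta^0(\cdot|\T_{\max})$. This function is therefore the oracle of BLT. Let $\T^0$ be the subtree obtained by splitting exactly those nodes on which $\theta^\star$ is not constant, and let $K^0=\dim\T^0$. If $\theta^\star$ is constant on a node $A$, its value there is $\theta^0_A$, because it maximizes the contribution to $\cL_A$ of each leaf below $A$. Hence $\theta^0(\cdot|\T)=\theta^\star$ if and only if $\T$ refines $\T^0$. The other subtrees are separated from the oracle by the gap
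\[
g=\min_{\T\text{ not refining }\T^0}\ \frac{\cL(\theta^\star)-\cL(\theta^0(\cdot|\T))}{\max(1,K^0-\dim\T)}>0,
\]
with $g=\infty$ if $K^0=1$.

\begin{theorem}\label{t:prune}
Let Assumptions~\ref{a:pseudo} and~\ref{a:family} hold, and let Assumption~\ref{a:curv} hold for all subtrees of $\T_{\max}$ with the same constants. If $\lambda\sqrt{n/K_{\max}}\to\infty$ and $(\lambda+\varepsilon_n)/g\to0$, then
\[
\|\bar\theta-\theta^\star\|_1=O_P\left(\sqrt{\frac{K^0}n}+\varepsilon_n\right).
\]
\end{theorem}

BLT treat the likelihood gap as a constant (Section~6.4). For $g$ bounded below, the second condition follows from their condition $\lambda\to0$, and we recover their Theorem~3 without either logarithm. This is the case whenever $\T^0$ does not depend on $n$, even if $K_{\max}$ grows. Indeed, a subtree that does not refine $\T^0$ has one of the finitely many internal nodes of $\T^0$ as a leaf, and it loses a fixed positive amount of likelihood on that leaf. Section~\ref{sec:exgap} shows that some condition on $g$ is needed in general.

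\section{Examples}
\label{sec:examples}

Each example below satisfies the hypotheses stated in BLT and violates the corresponding conclusion. In all three, $k=2$, $m=1$, $X$ is uniform on $[0,1]$ and $\varepsilon_n=n^{-1/2}$. The tree has a single split, at $1/2+\eta$. We let $\chi=1$ on $[1/4,3/4]$ and $\chi=-1$ elsewhere, so that $\chi$ has integral $\eta$ on the left leaf and $-\eta$ on the right leaf. The proofs of the theorems do not depend on this section.

\subsection{The condition on the exponents}

Take any $\alpha,\beta_2,\beta_3$ in the ranges above with $s:=\beta_2+\beta_3-1\ge\alpha$. For $|\theta|\le1/4$, let
\[
c_\theta=1+\theta G,\qquad G(u,v)=\psi(u)(2v-1),\qquad\psi(u)=\sin(u^{-s})-\int_0^1\sin(t^{-s})\,dt.
\]
The function $\log c_\theta$ and its first two $\theta$-derivatives are bounded, and the second lies in $[-16,0]$. The log-density and the score have $u$-derivatives of order $u^{-\beta_2-\beta_3}$ and bounded $v$-derivatives. Let $\theta^0\equiv0$ and $\eta=0$. Set $\widehat U_i^{(2)}=U_i^{(2)}$ and $\widehat U_i^{(1)}=U_i^{(1)}+n^{-1/2}\delta_i$, where
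\[
\delta_i=(U_i^{(1)})^\alpha\operatorname{sign}\bigl(\partial_1G(\bU_i)\bigr)\,\one_{1/\log n\le U_i^{(1)}\le1/2}.
\]
Assumption~\ref{a:pseudo} holds. On the relevant range $|\psi''|$ is at most a power of $\log n$, so Taylor's formula gives, on each leaf,
\[
\sqrt n\,\hL_A'(0)=\frac1{\sqrt n}\sum_{i=1}^nG(\bU_i)\one_{X_i\in A}+\frac1n\sum_{i=1}^n|\delta_i\,\partial_1G(\bU_i)|\one_{X_i\in A}+o(1).
\]
The first term is $O_P(1)$. The second tends to infinity by the law of large numbers, because
\[
\int_0^{1/2}u^\alpha|\psi'(u)|\,du=\int_{2^s}^\infty y^{-\alpha/s}|\cos y|\,dy=\infty.
\]
Since $-16\le\hL_A''\le0$, we have $\widehat\theta_A\ge\min(1/4,\hL_A'(0)/16)$ whenever $\hL_A'(0)>0$. Thus $\sqrt n\,\widehat\theta_A\to\infty$ in probability, and the threshold in \eqref{eq:exponents} is exact.

\subsection{Uniformity of the curvature}

Let $c_\theta(u,v)=1+\frac12\cos(2\pi(u-v)-\theta)$ for $|\theta|\le2$. Take $\theta^0=\frac\pi2\chi$, $\hU_i=\bU_i$ and $\eta=n^{-2}$. For some constant $\kappa_0$,
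\[
\E[\log c_\theta(\bU)\mid X]=\kappa_0+\kappa\,\chi(X)\sin\theta,\qquad
\kappa=\frac1{4\pi}\int_0^{2\pi}\cos t\,\log\left(1+\tfrac12\cos t\right)dt>0.
\]
The two leaves therefore have the unique maximizers $\pi/2$ and $-\pi/2$, with nonzero second derivatives. With probability at least $1-1/n$, no $X_i$ falls in $[1/2,1/2+\eta]$. The two estimators, taken as the smallest maximizers, are then those of the split at $1/2$. These have the same law, by the symmetry $x\mapsto1-x$. They cannot converge to different limits, so the $L^1$ error does not even tend to zero.

\subsection{The gap in the pruning step}
\label{sec:exgap}

Let $c_\theta(u,v)=1+\theta(2u-1)(2v-1)$ for $|\theta|\le1/2$. Take $\theta^0=\chi/4$, $\hU_i=\bU_i$, $\eta=n^{-1/4}$ and $\lambda=n^{-1/8}$, and let $\T_{\max}$ be the two-leaf tree. The functions $\cL_A/p_A$ are uniformly strongly concave, so Assumption~\ref{a:curv} holds. The family is affine in $\theta$, so $\theta^0_A=\E[\theta^0(X)\mid X\in A]$ and $p_A\theta^0_A=\pm\eta/4$ on the two leaves. By \eqref{eq:moments} and \eqref{eq:basic} below, the split increases the maximized log-likelihood by at most
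\[
\bigl[\hL(\widehat\theta(\cdot|\T_{\max}))-\hL(\theta^\star)\bigr]+\bigl[\hL(\theta^\star)-\hL(0)\bigr]=O_P(n^{-1/2})+O(\eta)=o_P(\lambda).
\]
Hence $\bar\theta$ is constant with probability tending to one. In that case $\|\bar\theta-\theta^\star\|_1\ge\eta/4$, which is of larger order than $n^{-1/2}$.

\section{Conclusion}

The stochastic error of a copula tree is controlled by one variance computation per leaf. The factor $\sqrt K$ is the cost of adding the leaves, and the error from the margins is paid only once because each observation lies in a single leaf. Like the analysis of BLT, ours does not cover the approximation error, or the effect of growing the maximal tree on the sample used for fitting.

\section{Appendix}

Section~\ref{sec:prelim} contains two lemmas, one for the sampling error and one for the margins. Theorem~\ref{t:main} is deduced from them in Section~\ref{sec:proofmain}, and Theorem~\ref{t:prune} in Section~\ref{sec:proofprune}.

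\subsection{Preliminary results}
\label{sec:prelim}

\subsubsection{From Lipschitz functions to linear functions}

\begin{lemma}\label{l:linear}
Let $H\subset\mathbb{R}^m$ be compact. Let $(f_i,L_i)_{i\le n}$ be i.i.d., where $f_i:H\to\mathbb{R}$ is a random function with integrable values and $|f_i(h)-f_i(h')|\le L_i|h-h'|$. Suppose that $\tau^2=m^2\E[L_1^2]/n$ is finite. Then, for every $b>0$,
\[
\E\sup_{h\in H}\left\{\frac1n\sum_{i=1}^n\bigl(f_i(h)-\E f_i(h)\bigr)-b|h|^2\right\}\le\min\left(\frac{\tau^2}b,\ 2\tau\max_{h\in H}|h|\right).
\]
\end{lemma}

\begin{proof}
Call the left-hand side $Q$. Let $(f_i')$ be a copy of $(f_i)$, let the $\sigma_i$ be uniform on $\{\pm1\}$, and let the $\xi_i$ be uniform on the $2m$ signed basis vectors $\pm e_j$, all independent. Jensen's inequality and the symmetry of $f_i-f_i'$ give
\[
Q\le\E\sup_h\left\{\frac1n\sum_i\sigma_i\bigl(f_i(h)-f_i'(h)\bigr)-b|h|^2\right\}
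\le\E\sup_h\left\{\frac2n\sum_i\sigma_if_i(h)-b|h|^2\right\}.
\]
The second step holds because the middle process is the average of two processes distributed as the last one.

Now let $\Psi$ be bounded and $f$ be $L$-Lipschitz on $H$, both deterministic. For all $h,h'\in H$,
\begin{align*}
(\Psi+f)(h)+(\Psi-f)(h')
&\le\frac1m\sum_{j=1}^m\Bigl\{\Psi(h)+\Psi(h')+mL|h_j-h_j'|\Bigr\}\\
&\le\frac1m\sum_{j=1}^m\Bigl\{\sup_H\bigl(\Psi+mL\langle e_j,\cdot\rangle\bigr)+\sup_H\bigl(\Psi-mL\langle e_j,\cdot\rangle\bigr)\Bigr\}.
\end{align*}
Taking the supremum over $h,h'$ and dividing by two, we get
\[
\E\sup_H(\Psi+\sigma_if)\le\E\sup_H\bigl(\Psi+mL\langle\xi_i,\cdot\rangle\bigr).
\]
Apply this for $i=1,\dots,n$ in turn, conditionally on everything except $(\sigma_i,\xi_i)$, with $f=2f_i/n$ and with $\Psi$ the sum of all the other terms. The result is
\[
Q\le\E\sup_{h\in H}\bigl\{\langle S,h\rangle-b|h|^2\bigr\},\qquad S=\frac{2m}n\sum_{i=1}^nL_i\xi_i.
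\]
Since $\langle S,h\rangle\le\|S\|_2|h|$, this supremum is at most $\|S\|_2^2/(4b)$, and also at most $\|S\|_2\max_H|h|$. The terms of $S$ are independent and centered, so $\E\|S\|_2^2=4\tau^2$.
\end{proof}

\subsubsection{Effect of the pseudo-observations}

\begin{lemma}\label{l:pseudo}
Under Assumptions~\ref{a:pseudo} and~\ref{a:family}, there are random variables $W_1,\dots,W_n$ such that $n^{-1}\sum_iW_i=O_P(\varepsilon_n)$ and $|\varphi(\hU_i)-\varphi(\bU_i)|\le W_i$ for all $\varphi\in\mathcal{F}_1\cup\mathcal{F}_2$.
\end{lemma}

\begin{proof}
It is enough to treat each class and add the two bounds. Every $t$ between $U_i^{(j)}$ and $\widehat U_i^{(j)}$ satisfies $q(t)\ge\Lambda_n^{-2}q(U_i^{(j)})$. Changing one coordinate at a time, the mean value theorem gives
\[
|\varphi(\hU_i)-\varphi(\bU_i)|\le C_0\Lambda_n^{2(\beta_2+\beta_3)}\Gamma_n\sum_{j,l=1}^kq(U_i^{(j)})^{\alpha-\beta_2}q(U_i^{(l)})^{-\beta_3}.
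\]
The factor in front of the sum is $O_P(\varepsilon_n)$. Each term of the sum is at most $\max_jq(U_i^{(j)})^{-\gamma}$, where $\gamma=\max(\beta_2-\alpha,0)+\beta_3$. By \eqref{eq:exponents} we have $\gamma<1$. The $U_i^{(j)}$ are uniform, so this maximum is integrable and its average over $i$ is $O_P(1)$.
\end{proof}

\subsection{Proof of Proposition~\ref{p:hessian}}

At the interior maximizer $\theta^0_A$, the gradient of $\cL_A$ vanishes and the invertible Hessian is negative definite. The ratio $[\cL_A(\theta^0_A)-\cL_A(\theta)]/|\theta-\theta^0_A|^2$ is thus bounded away from zero on a punctured open ball around $\theta^0_A$ contained in $\Theta$. On the rest of $\Theta$, which is compact, the ratio is continuous and positive. There are finitely many leaves, so common values of $a$ and $r$ exist.\qed

\subsection{Proof of Theorem~\ref{t:main}}
\label{sec:proofmain}

Fix a leaf $A$, and write $h=\theta-\theta^0_A$ and $v_A=\E[B(\bU)^2\one_{\bX\in A}]$. Let $Z_A\ge0$ be the supremum in Lemma~\ref{l:linear} for $H=\Theta-\theta^0_A$, $b=ap_A/2$ and
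\[
f_i(h)=\bigl[\log c_{\theta^0_A+h}(\bU_i)-\log c_{\theta^0_A}(\bU_i)\bigr]\one_{\bX_i\in A},\qquad L_i=B(\bU_i)\one_{\bX_i\in A}.
\]
With $V_A=\sqrt{2p_AZ_A/a}$, the lemma reads
\begin{equation}\label{eq:moments}
\E[V_A^2]\le\frac{4m^2v_A}{a^2n},\qquad\E[Z_A]\le2mD\sqrt{\frac{v_A}n}.
\end{equation}

The pseudo-observations contribute to $\hL_A$ the term
\[
\Delta_A(\theta)=\frac1n\sum_{i=1}^n\bigl[\log c_\theta(\hU_i)-\log c_\theta(\bU_i)\bigr]\one_{\bX_i\in A}.
\]
By Lemma~\ref{l:pseudo}, $\Delta_A$ and its partial derivatives are bounded in absolute value by $w_A=n^{-1}\sum_iW_i\one_{\bX_i\in A}$. Hence $|\Delta_A(\theta)-\Delta_A(\theta^0_A)|\le R_A|h|$ with $R_A=2w_A/r$. This follows from the mean value theorem if $|h|\le r$, and from the bound on $\Delta_A$ otherwise.

Adding the two errors and using \eqref{eq:curv}, we obtain, for all $\theta\in\Theta$,
\begin{align}
\hL_A(\theta)-\hL_A(\theta^0_A)
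&\le\cL_A(\theta)-\cL_A(\theta^0_A)+\tfrac a2p_A|h|^2+Z_A+R_A|h|\notag\\
&\le\tfrac12\bigl[\cL_A(\theta)-\cL_A(\theta^0_A)\bigr]+Z_A+R_A|h|.\label{eq:basic}
\end{align}
The left-hand side is nonnegative at $\theta=\widehat\theta_A$. By \eqref{eq:curv} again, $t=p_A|\widehat\theta_A-\theta^0_A|$ satisfies $t^2\le V_A^2+2R_At/a$, and therefore
\begin{equation}\label{eq:leaf}
p_A|\widehat\theta_A-\theta^0_A|\le V_A+\frac2aR_A.
\end{equation}
It remains to sum over the leaves. Since $\sum_Av_A=\E[B(\bU)^2]$, the Cauchy--Schwarz inequality and Lemma~\ref{l:pseudo} give
\begin{equation}\label{eq:sums}
\E\sum_{A\in\T}V_A\le\frac{2m}a\sqrt{\frac{K\,\E[B(\bU)^2]}n},\qquad
R:=\sum_{A\in\T}R_A=\frac2{rn}\sum_{i=1}^nW_i=O_P(\varepsilon_n).
\end{equation}
Markov's inequality completes the proof.\qed

\begin{remark}\label{r:general}
The argument still gives a rate under the hypotheses of BLT alone. By Proposition~\ref{p:hessian}, each tree has its own constants $a_n$ and $r_n$. Then \eqref{eq:leaf} and \eqref{eq:sums} bound the error by $O_P(a_n^{-1}[\sqrt{K/n}+\varepsilon_n/r_n])$. If \eqref{eq:exponents} fails for a class, so that $\gamma\ge1$, use their envelope bound $|\varphi(\bu)|\le C\sum_jq(u^{(j)})^{-\beta_1}$, where $0\le\beta_1<1/2$. It gives $|\varphi(\hU_i)-\varphi(\bU_i)|\le O_P(1)\max_jq(U_i^{(j)})^{-\beta_1}$, uniformly in $i$ and $\varphi$. A weighted geometric mean of this bound and the one in Lemma~\ref{l:pseudo} proves that lemma for the class with $\varepsilon_n^\rho$ in place of $\varepsilon_n$, for every $0<\rho<(1-\beta_1)/(\gamma-\beta_1)$.
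\end{remark}

\subsection{Proof of Theorem~\ref{t:prune}}
\label{sec:proofprune}

Inequalities \eqref{eq:moments}--\eqref{eq:leaf} hold at each of the $2K_{\max}-1$ nodes of $\T_{\max}$, and the variable $R$ in \eqref{eq:sums} is the same for all subtrees. Let $Z$ be the sum of the $Z_A$ over the leaves of $\T_{\max}$, and let $V$ be the maximum of the $V_A$ over all its nodes. By \eqref{eq:moments}, $\E[Z]=O(\sqrt{K_{\max}/n})$ and $\E[V^2]=O(K_{\max}/n)$. So $Z$ and $V$ are both $o_P(\lambda)$.

Put $N=\dim\widehat\T-K^0$. The definition of $\widehat\T$ gives
\[
\lambda N\le\hL(\bar\theta)-\hL(\widehat\theta(\cdot|\T^0))\le\hL(\bar\theta)-\hL(\theta^\star).
\]
Apply \eqref{eq:basic} on each leaf of $\T_{\max}$, at the value that $\bar\theta$ takes there, and sum. This yields
\begin{equation}\label{eq:prune}
\tfrac12\bigl[\cL(\theta^\star)-\cL(\bar\theta)\bigr]+\lambda N\le Z+DR.
\end{equation}
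Suppose that $\widehat\T$ does not refine $\T^0$. Since $\cL(\bar\theta)\le\cL(\theta^0(\cdot|\widehat\T))$, the bracket is at least $g\max(1,-N)$. Dividing \eqref{eq:prune} by $\max(1,-N)$ gives $g/2\le\lambda+Z+DR$. The right-hand side is $O_P(\lambda+\varepsilon_n)$, so the probability of this case tends to zero.

We may thus assume that $\widehat\T$ refines $\T^0$, that $Z\le\lambda/2$ and that $V\le\lambda$. Then $N$ is a nonnegative integer with $\lambda N\le\lambda/2+DR$, which forces $\lambda N\le2DR$. The tree $\widehat\T$ arises from $\T^0$ by $N$ splits, so at most $2N$ of its leaves are not leaves of $\T^0$. Moreover $\theta^0(\cdot|\widehat\T)=\theta^\star$. Summing \eqref{eq:leaf} over the leaves of $\widehat\T$, we find
\[
\|\bar\theta-\theta^\star\|_1\le\sum_{A\in\T^0}V_A+2N\lambda+\frac2aR\le\sum_{A\in\T^0}V_A+\left(4D+\frac2a\right)R.
\]
By \eqref{eq:sums} applied to $\T^0$, this is $O_P(\sqrt{K^0/n}+\varepsilon_n)$.\qed

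\end{document}
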